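# NeuralUCB Needs Cubic Width at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a ReLU network must be for NeuralUCB (Zhou, Li and Gu, 2020) to attain its $\tilde O(\tilde d\sqrt T)$ regret guarantee. For every fixed depth we construct a noise-free two-armed problem with three contexts, bounded effective dimension and bounded reward norm. At width $m=T^a$ with $a>5/2$, NeuralUCB has regret $\tilde\Omega(Tm^{-1/6})$ on this problem, however its exploration coefficients are chosen. The width condition therefore cannot be made subcubic. We also prove that cubic width suffices at every depth if the rewards are noise-free or the number of distinct contexts is bounded, and at depth two without either restriction. The linearized variant of NeuralUCB has $\tilde O(\sqrt T)$ regret on our example at the same width.

## 1 Introduction

Neural contextual bandit algorithms fit a network to the observed rewards and use its gradients to decide where to explore. The basic guarantee in this area is Theorem 4.5 of Zhou, Li and Gu (2020), hereafter ZLG. It bounds the regret of NeuralUCB over $T$ rounds by $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK), provided that the width $m$ exceeds a polynomial in $T$.

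This polynomial is large. The exploration coefficient of ZLG contains a term of order $m^{-1/6}T^{19/6}$, which is bounded only for $m\gtrsim T^{19}$, and a footnote in their paper suggests that the requirement is loose. The factor $m^{-1/6}$ comes from a worst-case perturbation bound over a ball of parameters. One might hope that gradient descent avoids this worst case, or that exploration compensates for it.

In this paper we show that both hopes fail. Our contributions are the following.

- At every fixed depth, we prove a regret lower bound that rules out any subcubic width condition. It holds for all nonnegative exploration coefficients, even ones chosen with knowledge of the reward function.
- We prove a matching upper bound for noise-free rewards, for boundedly many contexts, and for depth two. In the remaining case we reduce the sufficient width to $\tilde O(T^6)$. None of these bounds involves the input dimension or the least eigenvalue of the NTK.
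- We obtain a polynomial separation in which NeuralUCB is worse than its linearized variant NeuralUCB$_0$ of the same width.

**Notation.** The depth $L\ge2$ is fixed. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $L$ and may change between occurrences. The notation $\tilde O$ hides logarithms, and $o(\cdot)$ refers to $m\to\infty$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $v_I$ for the restriction of $v$ to the coordinates in $I$. Vector-valued error terms are measured in $\|\cdot\|$.

## 2 Problem Setting

In round $t\le T$ the agent sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, plays one of them, called $x_t$, and observes $h(x_t)+\xi_t$. Here $0\le h\le1$, and $\xi_t$ is centered and $\nu$-sub-Gaussian given everything up to the choice of $x_t$. The regret is
$$R_T=\sum_{t\le T}\Big(\max_a h(x_{t,a})-h(x_t)\Big).$$
Contexts are fixed before the network is initialized. As in ZLG, they are unit vectors of the form $(v,v)/\sqrt2$. They may repeat, and $\mathcal X$ denotes the set of distinct contexts.

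The network is $f=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$, where $\sigma$ is the ReLU and $\sigma'(0)=0$. At the initial parameter $\theta_0$, each hidden matrix has the form $\mathrm{diag}(W,W)$ with independent $N(0,4/m)$ entries in $W$. The output layer is $(w^\top,-w^\top)$ with independent $N(0,2/m)$ entries in $w$.

We use the coordinates $u=\sqrt m(\theta-\theta_0)$ and write $\phi(x;u)=\nabla_uf(x;u)$. An omitted argument $u$ means $u=0$. Note that $f(x;0)=0$ for every context.

In these coordinates, NeuralUCB starts from $u_0=0$ and plays a maximizer of
$$f(x;u_{t-1})+\gamma_{t-1}\|\phi(x;u_{t-1})\|_{Z_{t-1}^{-1}},\qquad Z_t=\lambda I+\sum_{s\le t}\phi(x_s;u_{s-1})\phi(x_s;u_{s-1})^\top .$$
It then sets $u_t=u^J$, where $u^0=0$ and
$$u^{k+1}=(1-\eta\lambda)u^k+\eta\sum_{s\le t}\big(h(x_s)+\xi_s-f(x_s;u^k)\big)\phi(x_s;u^k).\tag{1}$$
Our $\eta$ is $m$ times the step size of ZLG. We treat the $\gamma_t$ as tuning parameters and assume throughout that
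$$1\le\lambda\le T,\qquad 0<\eta\le(2LT+\lambda)^{-1},\qquad J\ge1 .$$
ZLG take $\eta$ of this maximal order and choose $J$ so that $\eta\lambda J$ is logarithmic.

For contexts at angle $\vartheta_0$, let $\vartheta_{k+1}=\tau(\vartheta_k)$, where $\cos\tau(\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. Define
$$\Theta(x,x')=\sum_{k=0}^{L-1}\cos\vartheta_k\prod_{i=k}^{L-2}(1-\vartheta_i/\pi),\qquad H=\tfrac12(\Theta+\cos\vartheta_{L-1}).\tag{2}$$
The NTK of ZLG is $H$, while the initialization above produces $\Theta$. Each summand is a positive semidefinite kernel, so $H\preceq\Theta\preceq2H$.

Viewing $H$ and $h$ as a matrix and a vector on the $TK$ contexts, put
$$\tilde d=\frac{\log\det(I+H/\lambda)}{\log(1+TK/\lambda)}.$$
We call $S\ge1$ a *norm bound* if $h$ lies in the range of $H$ and $2h^\top H^+h\le S^2$.

## 3 The Hard Instance

The instance has $K=2$ and no noise, and it exists for every even $d\ge6$. It depends only on $m$ and $L$. Set
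$$\ell=\log(3m^2),\qquad \epsilon=m^{-1/3}\ell^{-4},\qquad \Delta=\sqrt\epsilon/4 .$$

**Contexts and rewards.** Take two contexts $x_+,x_-$ at angle $\epsilon$, and a context $y$ orthogonal to both. Let
$$h(x_+)=\Delta,\qquad h(y)=\frac{\Delta}{100L},\qquad h(x_-)=\frac{\Delta}{200L}.$$

**Schedule.** Rounds come in blocks of five. Both arms have context $x_+$ in the first round, and both have context $y$ in the next three. The fifth round, the *test round*, offers $x_-$ and $y$.

**Why training fails.** The NTK separates $x_+$ from $x_-$ through the roughly $m\epsilon$ neurons that are active on only one of them. Such a neuron stops receiving its large gradient once its preactivation has moved by about $\epsilon$. Together these neurons change the output by about $\sqrt m\,\epsilon^2$, which is less than $\Delta$. So $x_-$ inherits the high prediction of $x_+$. Since $y$ is sampled more often than these two contexts together, $x_-$ also receives the larger bonus.

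**Comparison with the linearized variant.** NeuralUCB$_0$ (Algorithm 3 of ZLG) runs linear UCB on the gradients of an untrained network, with independent $N(0,2/m)$ hidden weights and $N(0,1/m)$ output weights.

**Proposition 3.1.** *For large $m$, the instance has norm bound $S=1$, and $\tilde d<2L$ for all $T$ and $\lambda$. With probability at least $1-1/m$, NeuralUCB$_0$ of width $m$, run with $\lambda=S=1$ and $\nu=0$, has regret $O(\sqrt{T\log(2T)})$ on it.*

## 4 Regret Analysis

Our main result is the following lower bound.

**Theorem 4.1.** *Fix $L\ge2$ and $0<\kappa\le1/15$, and let $m\ge m_0(L,\kappa)$. With probability at least $1-1/m$ over the initialization, NeuralUCB on the instance of Section 3 satisfies*
$$R_T\ \ge\ c\,\min\{T,\ \lambda m^{2/5-\kappa}\}\,\frac{m^{-1/6}}{\log^2m}.$$
*This holds simultaneously for all $T$, all $1\le\lambda\le cT$, all $\eta,J$ with $\eta\lambda J\le m^\kappa$, and all sequences $\gamma_t\ge0$.*

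**Remark 4.2.** Let $m=T^a$, and let $\eta\lambda J$ be polylogarithmic, as in ZLG. The regret is then at least $T^{\min\{1-a/6,\,7a/30\}-o(1)}$, which exceeds $\sqrt T$ polynomially for $15/7<a<3$. Hence no condition $m\ge T^a$ with $a<3$ suffices for their guarantee. At $m=T^{5/2}$, NeuralUCB has regret at least $T^{7/12-o(1)}$, against $\tilde O(\sqrt T)$ for NeuralUCB$_0$.

**Remark 4.3.** The proof shows that the wrong arm has the larger prediction after every possible history. The bound therefore holds in expectation for any rule that trains by (1) and picks the larger prediction with probability at least $1/2$. Examples are $\varepsilon$-greedy and the sampling rule of Neural Thompson Sampling (Zhang et al., 2021).

**Remark 4.4.** ZLG assume that $H$ is nonsingular, which excludes repeated contexts. For given $T,\lambda,\eta,J$, the lower bound persists under a sufficiently small perturbation that makes $H$ nonsingular (Appendix A.2). We claim no quantitative eigenvalue bound for the perturbed matrix.

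We next give the upper bound. Fix $\delta\in(0,1)$, a norm bound $S$, and a number $\Gamma\ge1+\tilde d\log(1+TK/\lambda)$. Put
$$\beta=\nu\sqrt{\Gamma+\log(1/\delta)}+\sqrt\lambda S,\qquad \Xi=1+\frac{\nu^2\min\{T,|\mathcal X|\}}{\beta^2}.$$
In the upper bound and its proof, $\ell=\log(mTK/\delta)$.

**Theorem 4.5.** *Suppose that*
$$m\ \ge\ C\ell^{12}\Big(\frac{\Xi T}{\lambda}\Big)^3\frac{\beta^2}{\lambda},\tag{3}$$
*that $\eta\lambda J\ge\log T$, and that $\gamma_t\equiv C'\beta$ for a suitable constant $C'$. Then $R_T\le C\beta\sqrt{T\Gamma}$ with probability at least $1-\delta$. If $L=2$ and $S\ge\nu$, the same holds with $K$ in place of $\Xi$.*

This regret has the same order as in Theorem 4.5 of ZLG. For $\lambda=1$ and bounded $\nu,S,\tilde d,K$, condition (3) asks for width $\tilde O(T^3)$ if $\nu=0$, if $|\mathcal X|$ is bounded, or if $L=2$. Otherwise it asks for at most $\tilde O(T^6)$. The two theorems also match below the threshold.

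**Corollary 4.6.** *Let $m\asymp T^a$ with $5/2<a\le3$. Consider noise-free two-armed problems with $S=1$ and with $\tilde d\le2L$ at $\lambda=1$. Among the tunings allowed in Theorem 4.1 with $\kappa=2/5-1/a$, the smallest worst-case expected regret is $\tilde\Theta(Tm^{-1/6})$.*

## 5 Proof of Main Results

The lower bound faces three difficulties.

- The linearized model solves the instance, so gradient descent must be followed after it departs from that model.
- In a deep network, moving one neuron moves the preactivations of all the others, and may bring new neurons to their kinks.
- The matrix $Z_t$ is built from changing features. To handle arbitrary $\gamma_t$, we need the features of $y$ to move polynomially less than the worst-case amount $m^{-1/6}$.

We address these through the lemmas below, which are proved in Appendix B.

Index the $(L-1)m$ hidden neurons by $j$. Let $\psi_0=x$ and $\psi_l=\sigma(W_l\psi_{l-1})$. Let $z$ stack the preactivations $\sqrt m\,W_l\psi_{l-1}$ for $l<L$, and let $D=\mathrm{diag}\,\sigma'(z)$. Let $\mathsf W$ be the block matrix with $W_2,\dots,W_{L-1}$ on its subdiagonal, and let $\mathsf w$ be $W_L^\top$ placed in the last block. Let $\Psi$ map a parameter vector $(U_1,\dots,U_L)$ to $(U_l\psi_{l-1})_{l<L}$. Define
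$$P=(I-\mathsf WD)^{-1},\qquad Q=P\mathsf W,\qquad M=P\Psi,\qquad b=(I-\mathsf W^\top D)^{-1}\mathsf w .$$
All of these are functions of $(x;u)$, and the inverses are finite geometric sums. By the chain rule, $M$ is the Jacobian of $z$. The gradient $\phi$ equals $\Psi^\top Db$ in the hidden-layer coordinates and $\psi_{L-1}$ in the output coordinates.

**Lemma 5.1.** *Let $\ell\ge\log(m|\mathcal X|/\delta)$ and $m\ge C\ell$. With probability at least $1-\delta$, the initialization satisfies $\|W_l\|\le C$ for $l\ge2$, and the following hold for all $x,x'\in\mathcal X$, $r>0$ and $s\ge1$.*

*(a) $\|\psi_l(x)\|\le2$, $\ \|\psi_l(x)-\psi_l(x')\|\le C\|x-x'\|$, and $\|z(x)-z(x')\|_\infty\le C\sqrt\ell\,\|x-x'\|$.*

*(b) At most $C(mr+\ell)$ neurons have $|z_j(x)|\le r$. If $x\perp x'$, at most $C(mr^2+\ell)$ of them also have $|z_j(x')|\le r$.*

*(c) Each of $\|b(x)\|_\infty$, $\|M(x)\phi(x')\|_\infty$ and $|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|$ is at most $C\sqrt{\ell/m}$.*

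*(d) There are diagonal matrices $\Lambda(x,x')$, with $\|\Lambda(x,x')\|\le C$ and $\Lambda(x,x)\succeq I/2$, such that every $s\times s$ submatrix of $Q(x)$ and of $M(x)M(x')^\top-\Lambda(x,x')$ has norm at most $C\sqrt{s\ell/m}$.*

Part (d) says that sparse sets of neurons barely interact. The next lemma uses it to expand the features in a ball. We call a set of neurons *small* if it has $O(mp)$ elements.

**Lemma 5.2.** *Work on the event of Lemma 5.1. Let $m^{-1/2}\le p\le c/\ell$ and $\rho=\sqrt m\,p^{3/2}$. Let $x,\tilde x\in\mathcal X$ satisfy $\|\tilde x-x\|\le p/\ell$, and let $\|u\|\le\rho$.*

*(a) The set $\{j:z_j(x)z_j(\tilde x;u)\le0\}$ is small. It contains the support of $E=D(\tilde x;u)-D(x)$.*

*(b) $\phi(\tilde x;u)=\phi(x)+M(x)^\top Eb(x)+O(p\ell)=\phi(x)+O(\sqrt{p\ell})$, and $f(\tilde x;u)=\langle\phi(x),u\rangle+O(\rho\sqrt{p\ell})$.*

*(c) If $(x',\tilde x',u')$ is another such triple, then $\langle\phi(\tilde x;u),\phi(\tilde x';u')\rangle=\Theta(x,x')+O(p\ell)$.*

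*(d) For every small set $I$, $\ \|(z(\tilde x;u)-z(\tilde x)-M(x)u)_I\|\le C\rho\sqrt{p\ell}$.*

The central lemma describes training on the hard instance.

**Lemma 5.3.** *In the setting of Theorem 4.1, work on the event of Lemma 5.1 with $\delta=1/m$. For every sequence of actions and every $t\le\min\{T,\lambda m^{2/5-\kappa}\}$,*
$$\|\phi(x_\pm;u_t)-\phi(x_-)\|=o(1),\qquad \|\phi(y;u_t)-\phi(y)\|=\tilde O(m^{-1/5}).$$
*If also $t\ge C\lambda$, then $f(x_-;u_t)>f(y;u_t)$.*

For the upper bound, let $V_t=\lambda I+\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$.

**Lemma 5.4.** *Under either width condition of Theorem 4.5 and with $\eta\lambda J\ge\log T$, the following hold with probability at least $1-\delta$. We have $\log\det(V_T/\lambda)\le4\Gamma$. For all $0\le t\le T$ and $x\in\mathcal X$, we have $\|\phi(x)\|^2\le2L$ and*
$$\|\phi(x;u_t)-\phi(x)\|\le\tfrac12\sqrt{\lambda/T},\qquad |f(x;u_t)-h(x)|\le C\beta\|\phi(x)\|_{V_t^{-1}}+\beta/\sqrt T .$$

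**Proof of Theorem 4.1.** Let $T^*=\min\{T,\lambda m^{2/5-\kappa}\}$. Consider a test round $t+1\le T^*$ with $t\ge C_0\lambda$, where $C_0$ is a large constant. The numbers of earlier plays of the three contexts satisfy $n_++n_-\le0.4t$ and $n_y\ge0.6t$.

By Lemma 5.3, $\phi(y;u_t)$ is within $\tilde O(m^{-1/5})$ of the average of the $n_y$ features of $y$ stored in $Z_t$. That average has $Z_t^{-1}$-norm at most $n_y^{-1/2}$. Since $t\le\lambda m^{2/5-\kappa}$,
$$\|\phi(y;u_t)\|_{Z_t^{-1}}\le n_y^{-1/2}+\frac{\tilde O(m^{-1/5})}{\sqrt\lambda}\le\frac{1+o(1)}{\sqrt{0.6t}} .$$

Let $G$ be the matrix of $\Theta$ on $(x_-,y)$. By (2), its diagonal entries equal $L$ and $0\le G_{12}\le L-1$. Let $v$ be the combination of $\phi(x_-)$ and $\phi(y)$ with coefficients $G^{-1}(1,0)^\top$. Then $\|v\|\le C$. The inner product of $v$ with a past or current feature is $1+o(1)$ for $x_\pm$ and $o(1)$ for $y$. Hence $\|v\|_{Z_t}^2\le C\lambda+0.4t+o(t)\le0.45t$, and
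$$\|\phi(x_-;u_t)\|_{Z_t^{-1}}\ge\frac{\langle v,\phi(x_-;u_t)\rangle}{\|v\|_{Z_t}}\ge\frac{1-o(1)}{\sqrt{0.45t}} .$$
Together with Lemma 5.3, this gives
$$f(x_-;u_t)>f(y;u_t),\qquad \|\phi(x_-;u_t)\|_{Z_t^{-1}}>\|\phi(y;u_t)\|_{Z_t^{-1}}.\tag{4}$$
So $x_-$ is played for every $\gamma_t\ge0$. Since $\lambda\le cT$ and $m$ is large, there are at least $T^*/10$ such rounds. Each costs $\Delta/(200L)$. ∎

**Proof of Theorem 4.5.** The feature bound in Lemma 5.4 gives $V_t/2\preceq Z_t\preceq2V_t$. For $C'$ large, it follows that
$$|f(x;u_t)-h(x)|\le\gamma_t\|\phi(x;u_t)\|_{Z_t^{-1}}+C\beta/\sqrt T .$$
By the selection rule, round $t$ costs at most
$$2\gamma_{t-1}\|\phi(x_t;u_{t-1})\|_{Z_{t-1}^{-1}}+C\beta/\sqrt T\le C\beta\big(\|\phi(x_t)\|_{V_{t-1}^{-1}}+T^{-1/2}\big).$$
The numbers $\|\phi(x_t)\|^2_{V_{t-1}^{-1}}=\det V_t/\det V_{t-1}-1$ are bounded, so their sum is at most $C\log\det(V_T/\lambda)\le C\Gamma$. The Cauchy–Schwarz inequality finishes the proof. ∎

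## 6 Related Work

**Contextual bandits.** The analysis of ZLG builds on the confidence sets of Abbasi-Yadkori et al. (2011), as does our upper bound. It has been extended to Thompson sampling (Zhang et al., 2021), to elimination schemes (Kassraie and Krause, 2022) and to smoother activations (Salgia et al., 2022), in each case under a polynomial width condition.

The closest upper bound is that of Xu et al. (2020). Their regret bound contains a term of order $Tm^{-1/6}$, and they note that $m\ge T^3$ controls it. It concerns a different algorithm, which explores only in the last layer. It also assumes that the network gradient is Lipschitz in the context, and it has no accompanying lower bound.

Deb et al. (2023) show that the bound of ZLG can itself be linear in $T$. On our instance that bound is $\tilde O(\sqrt T)$ and the actual regret is larger. Wenger et al. (2023) find experimentally that the prescribed $\gamma_t$ over-explores at practical widths. Theorem 4.1 identifies a loss that no retuning of $\gamma_t$ removes.

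**Neural networks.** The $m^{-1/6}$ perturbation estimates, and the use of sparse sign changes and sparse submatrices, come from Allen-Zhu et al. (2019) and Cao and Gu (2019). Lemma 5.1 uses Gaussian conditioning as in Arora et al. (2019), and tracks angles as in Buchanan et al. (2021). Our instance relies on the square-root behavior of the NTK feature map, studied by Bietti and Mairal (2019).

Boix-Adserà and Littwin (2023) give tight conditions for the NTK approximation of smooth models and leave ReLU networks open. Munteanu et al. (2022) prove width lower bounds for two-layer classification in terms of a margin. Foster et al. (2018) show that uniform convergence of ReLU gradients depends on the dimension in general. Appendix B.5 avoids this dependence near a Gaussian initialization.

## 7 Conclusion

We showed that, at every fixed depth, the width condition for NeuralUCB cannot be reduced below $T^3$, up to logarithms. Just below this threshold the best attainable regret is $\tilde\Theta(Tm^{-1/6})$, so the exponent $1/6$ in the usual perturbation analysis is attained by the algorithm itself.

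Some cases remain open. For $L\ge3$ with noisy rewards and many distinct contexts, we only place the width exponent between $3$ and $6$. Our lower bound gives no polynomial excess over $\sqrt T$ for $\lambda=1$ and $m\le T^{15/7}$, and it does not cover training with $\eta\lambda J>m^{1/15}$. We have also not tracked the dependence on $L$.

## Appendix A: Proofs of Additional Results in Sections 3 and 4

### A.1 Proof of Proposition 3.1

Consider the matrix of $\Theta$ on $(x_+,x_-,y)$. The vector $(1,-1,0)$ is an eigenvector with eigenvalue $L-\Theta(x_+,x_-)$. This is at least $\epsilon/\pi$, because the term $k=0$ of (2) is at most $1-\epsilon/\pi$ and the other terms are at most $1$. The other two eigenvalues stay bounded below as $\epsilon\to0$, because $0\le\Theta(x_\pm,y)\le L-1$.

Thus $H\succeq\epsilon I/(2\pi)$ on the three contexts, and
$$2h^\top H^{-1}h\le4\pi\cdot1.1\Delta^2/\epsilon<1.$$
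Repeating contexts does not change this quantity. The full matrix $H$ has rank three and trace $(L+1)TK/2$, so $\tilde d\le\max\{3,(L+1)/2\}<2L$.

The network of NeuralUCB$_0$ is a single copy, of width $m$, of the network analyzed in Appendix B.1. As noted there, its Gram matrix is $H+O(\sqrt{\ell/m})$. Since $\epsilon\gg\sqrt{\ell/m}$, it dominates $H/2$ on the three contexts. Hence $h$ is exactly linear in the features, with a parameter of norm at most $1$.

Without noise, this parameter lies in every confidence set. Round $t$ therefore costs at most $2\|\phi(x_t)\|_{Z_{t-1}^{-1}}$. The features span three dimensions, so the determinant argument in the proof of Theorem 4.5 gives the claim. ∎

### A.2 Verification of Remark 4.4

Extend $h$ by its minimum-norm interpolant for the kernel $H$. This function is continuous and lies in $(0,1)$ near the three contexts. Take a sequence of perturbations tending to zero in which no two of the $2T$ contexts are parallel. Then $H$ is nonsingular (ZLG, Section 4), $S=1$ remains valid, and eventually $\tilde d<2L$.

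The proof of (4) remains valid if each gradient evaluation chooses its own values of $\sigma'(0)\in\{0,1\}$. Indeed, Lemma 5.2 does not depend on these choices. In Appendix B.3 one reads the training gradients and the matrices $D(x;u^k)$ as averages over the samples with context $x$.

Fix an initialization in the event of Lemma 5.1. Suppose that (4) fails, for some history and some relevant test round, along infinitely many perturbations. Pass to a subsequence on which the history, the round and all of the finitely many activation indicators are constant. The iterates then converge to a run on the original instance, with some choices of $\sigma'(0)$, that violates (4). This is a contradiction.

By Fatou's lemma, a small enough perturbation therefore satisfies (4) with probability at least $1-2/m$. ∎

### A.3 Proof of Corollary 4.6

The lower bound follows from Theorem 4.1 and Proposition 3.1, since $m^{2/5-\kappa}\asymp T$. For the upper bound, apply Theorem 4.5 with $\delta=1/T$, $\lambda=C\ell^4Tm^{-1/3}$ and $J=\lceil\log T/(\eta\lambda)\rceil$. Then $\Xi=1$ and $\beta^2=\lambda$. We may take $\Gamma=O(\log T)$, because $\log\det(I+H/\lambda)$ decreases in $\lambda$. ∎

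## Appendix B: Proofs of Lemmas in Section 5

### B.1 Proof of Lemma 5.1

The initial network consists of two copies of a network of width $n=m/2$. Its hidden weights are $N(0,2/n)$, and the output weights are $\pm w$ with $w\sim N(0,I/n)$. In this proof $W_k,D_k,\psi_k$ refer to one copy run on a unit input, which preserves the inner products of the $\psi_k$. The spectral norm bounds are standard. Fix $x,x'$, and mark quantities at $x'$ by a prime.

**Forward pass.** Each estimate in this step fails with probability at most $e^{-C\ell}$. For unit vectors $a,a'$ at angle $\vartheta$, Bernstein's inequality gives
$$\|\sigma(W_ka)\|=1+O(\sqrt{\ell/m}),\qquad \|\sigma(W_ka)-\sigma(W_ka')\|^2=2-2\cos\tau(\vartheta)+O(\vartheta^2\sqrt{\ell/m}).$$
Moreover,
$$1-\cos\tau(\vartheta)=\frac1\pi\int_0^\vartheta(\pi-s)\sin s\,ds\ge c\vartheta^2.$$
So $c\vartheta\le\tau(\vartheta)\le\pi/2$, and differentiating the identity shows that $\tau$ is Lipschitz. The angle between the two outputs is therefore $\tau(\vartheta)+O(\sqrt{\ell/m})$.

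By homogeneity and induction, $\|\psi_k\|=1+O(\sqrt{\ell/m})$, and the angle between $\psi_k$ and $\psi_k'$ is $\vartheta_k+O(\sqrt{\ell/m})$. Hoeffding's inequality then gives
$$\chi_k:=\tfrac2n\operatorname{tr}(D_kD_k')=1-\vartheta_{k-1}/\pi+O(\sqrt{\ell/m}).$$

Given the lower layers, the pairs $(z_j,z_j')$ in layer $k$ are independent centered Gaussians, whose covariance is twice the Gram matrix of $\psi_{k-1},\psi'_{k-1}$. Gaussian and chi-squared tail bounds give (a). Binomial tail bounds at dyadic values of $r$ give (b). For its second claim, note that the joint density is bounded when $x\perp x'$.

**Backward pass.** For $2\le k<L$, let the columns of $O_k$ be an orthonormal basis of $\mathrm{span}(\psi_{k-1},\psi_{k-1}')$, and let $Y_k=W_kO_k$. Except with probability $e^{-C\ell}$, we have $\|Y_k\|\le C$, and all entries of $Y_k$ are $O(\sqrt{\ell/m})$. Conditionally on both forward passes,
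$$W_k=Y_kO_k^\top+\widetilde W_k(I-O_kO_k^\top),$$
where the $\widetilde W_k$ are fresh independent copies of the $W_k$.

Let $\varepsilon=\sqrt{s\ell/m}$. We may assume $\varepsilon\le1$, since otherwise (d) is trivial. Each estimate below fails with conditional probability at most $e^{-Cs\ell}$.

Call a vector $v$ at layer $k$ *generic* if $\|v\|\le C$, if $\|Y_k^\top v\|\le C\varepsilon$, and if $v$ is conditionally independent of $\widetilde W_2,\dots,\widetilde W_k$. A fixed $s$-sparse unit vector is generic. So are $D_{L-1}w$ and $D'_{L-1}w$.

For generic $v$ we have $W_k^\top v=\widetilde W_k^\top v+O(\varepsilon)$, and $\widetilde W_k^\top v\sim N(0,2\|v\|^2I/n)$. Hence, for generic $v,v'$ and any bounded $e$ determined by the forward passes,
$$\langle e,W_k^\top v\rangle=O(\varepsilon),\qquad \langle D_{k-1}W_k^\top v,\,D'_{k-1}W_k^\top v'\rangle=\chi_{k-1}\langle v,v'\rangle+O(\varepsilon).\tag{5}$$
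The second estimate is Bernstein's inequality. The first, applied to the columns of $D_{k-1}Y_{k-1}$, shows that $D_{k-1}W_k^\top v$ is again generic, and likewise with $D'_{k-1}$.

For an $s$-sparse unit vector $v$ at layer $l$, put $v_l=v$ and $v_{k-1}=D_{k-1}W_k^\top v_k$. Then $Q^\top v$ has blocks $W_k^\top v_k$, and $M^\top v$ has blocks $v_k\psi_{k-1}^\top$. Let $v'$ be another such vector, propagated with $D'$. By (5), $v^\top Qv'=O(\varepsilon)$. If $v$ and $v'$ both lie in layer $l$, then
$$v^\top MM'^\top v'=\Lambda_l\langle v,v'\rangle+O(\varepsilon),\qquad \Lambda_l=\sum_{k\le l}\langle\psi_{k-1},\psi'_{k-1}\rangle\prod_{i=k}^{l-1}\chi_i .$$
If they lie in different layers, the propagated vectors have inner product $O(\varepsilon)$ at the lower of the two layers, so $v^\top MM'^\top v'=O(\varepsilon)$. Vectors in different copies contribute zero.

Let $\Lambda$ equal $\Lambda_l$ on layer $l$. A union bound over $s$, over supports and over $1/4$-nets of their unit spheres proves (d).

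For (c), take $s=1$ and start the recursion from $D_{L-1}w$. The bounds on $b$ and $M\phi'$ follow from (5) and $\|w\|_\infty\le C\sqrt{\ell/m}$. The two copies together have initial inner product $2w^\top D_{L-1}D'_{L-1}w=\chi_{L-1}+O(\varepsilon)$. Thus
$$\langle\phi,\phi'\rangle=\Lambda_L+O(\varepsilon)=\Theta(x,x')+O(\varepsilon).$$
For a single copy the terms with $k<L$ are halved, which gives $H$ in place of $\Theta$. A union bound over pairs of contexts completes the proof. ∎

### B.2 Proof of Lemma 5.2

The weights move by at most $\rho/\sqrt m=p^{3/2}$. Induction over the layers gives
$$\|\psi_l(\tilde x;u)-\psi_l(x)\|\le Cp,\qquad \|z(\tilde x;u)-z(\tilde x)\|\le C\rho.$$
A neuron in the set of (a) has either $|z_j(x)|\le Cp$ or $|z_j(\tilde x;u)-z_j(\tilde x)|\ge p$. There are at most $C(mp+\ell)+C\rho^2/p^2\le Cmp$ such neurons. This proves (a).

In the formulas for $\phi(\tilde x;u)$ and $M(\tilde x;u)$, replace the weights and the $\psi_l$ by their values at $(x;0)$, but keep the pattern $D+E$. This changes both by $O(p)$. Let $b'$ and $P'$ be the resulting versions of $b$ and $P$. The resolvent identity gives
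$$b'=b+Q^\top Eb',\qquad (D+E)b'=Db+P^\top Eb',\qquad P'=P+QEP' .$$

By Lemma 5.1(c), $\|Eb\|\le C\sqrt{p\ell}$. By Lemma 5.1(d) and the first identity, $\|Eb'-Eb\|\le C\sqrt{p\ell}\,\|Eb'\|$. Since $p\ell\le c$, it follows that $Eb'=Eb+O(p\ell)$. The second identity now gives the expansion of $\phi$ in (b).

For (c), expand both factors. By Lemma 5.1(c), a cross term $\langle M(x)\phi(x'),Eb(x)\rangle$ is at most $Cmp\cdot\ell/m$ in absolute value. All other error terms are also $O(p\ell)$.

The third identity and Lemma 5.1(d) show that the rows of $M(\tilde x;u)-M(x)$ indexed by a small set form a matrix of norm $O(\sqrt{p\ell})$.

Along any segment in parameter space, $f$ and $z$ are continuous and piecewise polynomial. The chain-rule formulas give their derivatives almost everywhere, because a preactivation that vanishes on an interval has zero derivative there. Integrating from $0$ to $u$ proves (d) and the last claim of (b). ∎

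### B.3 Proof of Lemma 5.3

Put $r=\epsilon\ell$ and $p=\epsilon\ell^2$. Then
$$\rho=\ell^{-3},\qquad \rho\sqrt{p\ell}=o(\Delta),\qquad mr^3=o(\rho^2),\qquad \|z(x_+)-z(x_-)\|_\infty\le r .$$
We apply Lemma 5.2 with base point $x_-$ for $\tilde x=x_\pm$, and with base point $y$ for $\tilde x=y$. In particular,
$$|f(x_+;u)-f(x_-;u)|=o(\Delta)\qquad\text{whenever }\|u\|\le\rho.\tag{6}$$

Fix $t\ge1$ and a history with counts $n_+,n_-,n_y$. A bar denotes the average over $x_+$ and $x_-$ weighted by these counts. Since $n_-\le n_+$, we have $\bar h\ge\Delta/2$. Define
$$e^k=\big(\bar h-\bar f(u^k),\ h(y)-f(y;u^k)\big)^\top,\qquad N=\mathrm{diag}(n_++n_-,\,n_y),\qquad \omega_{ki}=\eta(1-\eta\lambda)^{k-1-i}.$$
Then $\sum_{i<k}\omega_{ki}\le1/\lambda$, and $N\succeq(t/5)I$ for $t\ge2$. As before, $G$ is the matrix of $\Theta$ on $(x_-,y)$.

We prove by induction that
$$\|u^k\|\le\rho\quad\text{and}\quad\|e^k\|_1\le3\Delta\qquad(0\le k\le J).\tag{7}$$
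This holds at $k=0$. Assume it up to some $k<J$. By (6), all three residuals $h-f$ are at most $5\Delta$ in absolute value at these iterates.

**Step 1: the averaged residuals.** Let $i$ be such that (7) holds at $i$ and $\|u^{i+1}\|\le\rho$. Integrate $\phi(x;\cdot)$ from $u^i$ to $u^{i+1}$, and use (1) with Lemma 5.2(b) and (c). This gives
$$f(x;u^{i+1})=(1-\eta\lambda)f(x;u^i)+\eta(GNe^i)_x+O(\eta t\Delta p\ell)+o(\eta\lambda\Delta),\tag{8}$$
where $(\cdot)_x$ is the first coordinate for $x_\pm$ and the second for $y$.

Since $\eta(\lambda+Lt)\le1$, $G_{11}=G_{22}=L$ and $0\le G_{12}\le L-1$, it follows that
$$\|e^{i+1}\|_1\le(1-\eta\lambda)\|e^i\|_1-\eta\|Ne^i\|_1+2\eta\lambda\Delta+C\eta t\Delta p\ell.\tag{9}$$
Inequality (9) is available for $i<k$, and it telescopes after multiplication by the appropriate powers of $1-\eta\lambda$. The single term $\eta\|Ne^k\|_1$ is at most $3\Delta$. Hence, for all $k'\le k+1$,
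$$\sum_{i<k'}\omega_{k'i}\big(\|Ne^i\|_1+t\Delta p\ell\big)\le C\Delta(1+tp\ell/\lambda)\le Cm^{-1/10-\kappa}.\tag{10}$$

**Step 2: the sparse part of the update.** Write $M=M(x_-)$ and $b=b(x_-)$. Let $F_i=n_+(h(x_+)-f(x_+;u^i))$, so that $|F_i|\le5t\Delta$. The sum in (1) equals
$$(Ne^i)_1\,\phi(x_-;u^i)+(Ne^i)_2\,\phi(y;u^i)+F_i\big(\phi(x_+;u^i)-\phi(x_-;u^i)\big).$$
Define $q^0=0$ and
$$q^{i+1}=(1-\eta\lambda)q^i+\pi^i,\qquad \pi^i=\eta F_i\big(D(x_+;u^i)-D(x_-;u^i)\big)b .$$
By Lemma 5.2(b) and (10),
$$u^i=M^\top q^i+O(m^{-1/10-\kappa})\qquad(i\le k+1).\tag{11}$$

Each $\pi^i$ has small support and norm $O(\eta t\Delta\sqrt{p\ell})$. Apply Lemma 5.1(d) to each $\pi^i$ separately and sum the errors with (10). Together with (11) and Lemma 5.2(d), this shows that, for $i\le k$ and every small set $I$,
$$\big\|\big(z(\tilde x;u^i)-z(\tilde x)-\Lambda(x,x_-)q^i\big)_I\big\|\le m^{-1/10}.\tag{12}$$
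Here $\tilde x$ is any of the three contexts and $x$ is its base point.

**Step 3: most neurons stop after moving $O(r)$.** Write $\Lambda=\Lambda(x_-,x_-)$. Call a nonzero coordinate $\pi_j^i$ a *push* on neuron $j$. Every push has size at most $C\eta t\Delta\sqrt{\ell/m}$. This is at most $r$, and it is also at most $\eta\lambda m^{-4/15-\kappa}$. In particular, $\|q^i\|_\infty\le m^{-4/15}$.

Call a push *regular* if $|z_j(x_-)+\Lambda_{jj}q_j^i|\le2r$, and *irregular* otherwise. A pushed neuron satisfies $z_j(x_+;u^i)z_j(x_-;u^i)\le0$. So at an irregular push, the error in (12) exceeds $r$ in coordinate $j$ for $x_+$ or for $x_-$. There are therefore at most $2m^{-1/5}/r^2=\tilde O(m^{7/15})$ irregular pushes per step.

Let $\iota_j$ be the total absolute size of the irregular pushes on $j$ up to step $k$. Since $\eta\lambda J\le m^\kappa$,
$$\sum_j\iota_j=\tilde O(m^{1/5}).\tag{13}$$

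If $j$ has received no regular push, then $|q_j^{k+1}|\le\iota_j$. Otherwise, just before its first regular push we have $|q_j|\le\iota_j$, so $|z_j(x_-)|\le2r+C\iota_j$. Just before its last regular push we have $|q_j|\le2(|z_j(x_-)|+2r)$, because $\Lambda_{jj}\ge1/2$. From then on, $|q_j|$ grows by at most $r+\iota_j$.

Distinguishing the cases $\iota_j>r$ and $\iota_j\le r$, we find that every neuron satisfies
$$|q_j^{k+1}|\le C\iota_j\qquad\text{or}\qquad \max\{|q_j^{k+1}|,\,|z_j(x_-)|\}\le Cr.\tag{14}$$
By Lemma 5.1(b) and (13),
$$\|q^{k+1}\|^2\le Cmr^3+Cm^{-4/15}\sum_j\iota_j=o(\rho^2).$$
So $\|u^{k+1}\|\le\rho$ by (11).

Inequality (9) now holds at $i=k$, and it gives $\|e^{k+1}\|_1\le3\Delta$. For $t\ge2$ this uses $N\succeq(t/5)I$, and for $t=1$ it uses $t\le\lambda$. This completes the induction, and (12) then holds for all $i\le J$. The claim about $\phi(x_\pm;u_t)$ follows from Lemma 5.2(b).

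**Step 4: the features of $y$.** Let $I$ be the support of $D(y;u^J)-D(y)$, which is small. By (12), each $j\in I$ satisfies $|z_j(y)|\le C|q_j^J|+|g_j|$ for a vector $g$ with $\|g\|\le m^{-1/10}$.

Discard the neurons with $|g_j|>m^{-2/5}$ or $\iota_j>m^{-2/5}$. By (13), there are $\tilde O(m^{3/5})$ of them. By (14), each remaining $j\in I$ satisfies
$$|z_j(y)|\le Cm^{-2/5}\qquad\text{or}\qquad\max\{|z_j(y)|,\,|z_j(x_-)|\}\le Cr.$$
The two bounds in Lemma 5.1(b) give $|I|=\tilde O(m^{3/5})$. By Lemma 5.2(b),
$$\|\phi(y;u^J)-\phi(y)\|\le C\sqrt{|I|\ell/m}+Cp\ell=\tilde O(m^{-1/5}).$$

**Step 5: the predictions.** Let $t\ge C_0\lambda$ with $C_0$ large, and put $\tilde e^k=e^k-(0,h(y))^\top$. We have $\|GN(0,h(y))^\top\|_1\le t\Delta/50$. In (8), treat the term $\eta\lambda f=O(\eta\lambda\Delta)$ as an error. Then
$$\|\tilde e^{k+1}\|_1\le(1-\eta t/5)\|\tilde e^k\|_1+\eta t\Delta/20 .$$
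Since $\|\tilde e^0\|_1=\bar h\ge\Delta/2$,
$$\bar f(u^J)-f(y;u^J)\ge\bar h-\|\tilde e^J\|_1\ge\big(1-(1-\eta t/5)^J\big)\frac\Delta4\ge\frac{\Delta}{40}\min\{1,\eta tJ\}.$$

Subtracting the versions of (8) for $x_+$ and $x_-$ gives $|f(x_+;u^J)-f(x_-;u^J)|=o(\eta tJ\Delta)$. Together with (6), this shows that
$$|\bar f(u^J)-f(x_-;u^J)|=o(\Delta)\min\{1,\eta tJ\}.$$
Hence $f(x_-;u^J)>f(y;u^J)$. ∎

### B.4 Proof of Lemma 5.4 at General Depth

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that for predictable vectors $g_s$, a fixed $\mu>0$ and $A_t=\mu I+\sum_{s\le t}g_sg_s^\top$, with probability at least $1-\delta'$,
$$\Big\|\sum_{s\le t}\xi_sg_s\Big\|_{A_t^{-1}}^2\le\nu^2\big(\log\det(A_t/\mu)+2\log(1/\delta')\big)\quad\text{for all }t.\tag{15}$$
We divide $\delta$ among the boundedly many families of events used below.

Let $\rho=C_1\beta/\sqrt\lambda$, $p=(\rho^2/m)^{1/3}$ and $\varsigma=\sqrt{Tp\ell/\lambda}$. By (3), $\varsigma^2\le c_1/(\ell^3\Xi)$, where $c_1$ can be made arbitrarily small after $C_1$ is fixed. Lemma 5.2 applies, and it gives the required feature bound whenever $\|u\|\le\rho$. Lemma 5.1(c) gives $\|\phi(x)\|^2\le2L$.

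**The determinant.** Let $\Theta_T$ be the matrix of $\Theta$ on the played contexts, and let $\Theta_T+B$ be the Gram matrix of their initial features. Then $\|B\|$ and $|\operatorname{tr}B|$ are at most $CT\sqrt{\ell/m}\le\lambda$.

Write $\lambda(\lambda I+\Theta_T)^{-1}=I-\Theta_T(\lambda I+\Theta_T)^{-1}$. Concavity of $\log\det$ then gives
$$\log\det(V_T/\lambda)\le\log\det(I+\Theta_T/\lambda)+1+\operatorname{tr}\big(\Theta_T(\lambda I+\Theta_T)^{-1}\big)\le4\Gamma .$$
The last step uses $\Theta\preceq2H$ and the fact that the trace is at most $\log\det(I+\Theta_T/\lambda)$.

**A reference parameter.** For every $\alpha\in\mathbb R^{\mathcal X}$ we have $\alpha^\top h\le S\sqrt{\alpha^\top\Theta\alpha}$. By the minimax theorem and Lemma 5.1(c),
$$\min_{\|u\|\le S}\max_{x\in\mathcal X}|h(x)-\langle\phi(x),u\rangle|=\max_{\|\alpha\|_1\le1}\Big(\alpha^\top h-S\Big\|\sum_x\alpha_x\phi(x)\Big\|\Big)\le CS(\ell/m)^{1/4}.$$
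Let $u^*$ attain the minimum, and write $v=u-u^*$. For $\|u\|\le\rho$, Lemma 5.2(b) gives
$$|f(x;u)-h(x)-\langle\phi(x),v\rangle|\le C\rho\sqrt{p\ell}=CC_1\varsigma\beta/\sqrt T\le\beta/\sqrt T.\tag{16}$$

**The gradient.** Fix $t$ and write $V=V_t$. Let $\Phi$ and $\Phi+X$ have columns $\phi(x_s)$ and $\phi(x_s;u)$, respectively. Let $e$ collect the signed errors in (16) at the played contexts. Then (1) reads
$$v^{k+1}=v^k-\eta\big(V(v^k-\hat v)+\zeta^k\big),$$
where
$$\hat v=V^{-1}(\Phi\xi-\lambda u^*),\qquad \zeta=\Phi e+X(\Phi^\top v+e-\xi).$$
By (15), $\|\hat v\|_V\le C\beta$. Also, $\|X\|\le C\varsigma\sqrt\lambda$ when $\|u\|\le\rho$.

Let $\bar\xi$ replace each $\xi_s$ by the average noise over the rounds up to $t$ with the same context. Then $X\xi=X\bar\xi$. By a martingale tail bound and a union bound, the first $n$ noises at any context have a sum of size $O(\nu\sqrt{n\ell})$, for all $n$. Hence
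$$\|\bar\xi\|\le C\nu\sqrt{\ell\min\{T,|\mathcal X|\}}\le C\beta\sqrt{\ell\,\Xi}.$$
Altogether, for $\|u\|\le\rho$,
$$\|\zeta\|_{V^{-1}}\le\frac{c_2}{\ell}\big(\beta+\|v\|_V\big),\tag{17}$$
where $c_2$ can be made arbitrarily small by the choice of $c_1$.

**The iterates stay in the ball.** Suppose that $\|u^k\|\le\rho$. Using $\eta V\preceq I$ and (17),
$$\|v^{k+1}\|^2\le\|v^k\|^2-\eta\|v^k\|_V^2+\eta\|\zeta^k-V\hat v\|_{V^{-1}}^2\le\|v^k\|^2-\tfrac\eta2\|v^k\|_V^2+C\eta\beta^2.\tag{18}$$
Since $V\succeq\lambda I$ and $\|v^0\|\le S$, induction gives $\|v^k\|\le C\beta/\sqrt\lambda$, with $C$ independent of $C_1$. For $C_1$ large, this keeps $\|u^k\|\le\rho$ for all $k$.

**The last iterate.** Let $d_k=\|v^k-\hat v\|_V$, $a_i=\eta\|V(I-\eta V)^i\|$ and $q=1-\eta\lambda/2$. Unrolling the recursion gives
$$d_k\le q^kd_0+\frac{Cc_2}{\ell}\sum_{i<k}a_{k-1-i}(\beta+d_i).$$
For an eigenvalue $\mu\in[\mu_0,2\mu_0]$ of $V$ with $\mu_0\ge\lambda$, we have
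$$\eta\mu(1-\eta\mu)^iq^{-i-1}\le4\eta\mu_0(1-\eta\mu_0/2)^i.$$
The spectrum of $V$ meets $O(\ell)$ dyadic intervals, so $\sum_ia_iq^{-i-1}\le C\ell$. For small $c_2$, induction yields $d_k\le\beta+2q^kd_0$.

Finally, $d_0\le C\beta\sqrt T$ and $q^J\le T^{-1/2}$, so $\|v^J\|_V\le C\beta$. For $t=0$ this bound is immediate. Together with (16), it proves the prediction bound. ∎

### B.5 Proof of Lemma 5.4 at Depth Two

The quantity $\Xi$ was used only to bound $X\xi$ in (17). We give a different bound for this term, assuming $L=2$, $S\ge\nu$, and (3) with $K$ in place of $\Xi$.

Let $(w_j,a_j)$ be the weights of neuron $j$ multiplied by $\sqrt m$. Let $(w_j^0,a_j^0)$ be their initial values and $u_{[j]}$ the difference. The corresponding block of the gradient is
$$\phi_{[j]}(x;u)=m^{-1/2}\,\mathbf 1\{w_j^\top x>0\}\,(a_jx,\ w_j^\top x).$$
By Gaussian tail bounds we may assume that $|a_j^0|$ and $|w_j^{0\top}x|$ are $O(\sqrt\ell)$ for all $j$ and $x\in\mathcal X$.

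Put $r=C_2\ell\beta\sqrt{T/m}/\lambda$. The width condition gives $\ell/m\le r\le c_1\lambda/(\ell^5KT)$. We add $\max_j\|u_{[j]}^k\|\le r$ to the induction hypothesis of Appendix B.4.

**Counting activation patterns.** Let $\mathcal P_j$ be the set of functions $x\mapsto\mathbf 1\{w^\top x>0\}$ on $\mathcal X$ with $\|w-w_j^0\|\le r$. Pajor's lemma (1985) states that a family of binary functions on a finite set shatters at least as many subsets as it has members.

Suppose that $\mathcal P_j$ shatters $n$ contexts. For any $\alpha\in\mathbb R^n$, choose $w$ in the ball that is active on exactly those of the $n$ contexts with $\alpha_x<0$. Then $\sum_x\alpha_xw^\top x\le0$, with strict inequality if some $\alpha_x<0$. It follows that the $n$ contexts are linearly independent. By the separation theorem, it also follows that some $w$ in the ball is orthogonal to all of them.

So the projection of $w_j^0$ onto their span has norm at most $r$. This projection is distributed as $N(0,2I_n)$, so the event has probability at most $r^n$. Hence
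$$\mathbb E|\mathcal P_j|\le(1+r)^{TK}\le e^\lambda.$$
By Markov's inequality we may assume that $\sum_j|\mathcal P_j|\le e^{\lambda+C\ell}$.

**The noise term.** Condition on the initialization. Let $g_s$ be predictable vectors of norm at most $1$. Apply (15) with each $\mu\in\{1,\dots,T\}$ and with $\log(1/\delta')=\lambda+C\ell$. If at most $n$ of $g_1,\dots,g_t$ are nonzero, the choice $\mu=n$ gives
$$\Big\|\sum_{s\le t}\xi_sg_s\Big\|\le C\nu\sqrt{n(\lambda+\ell)}\le C\beta\sqrt{n\ell}.$$

For every $j$ and every $\pi\in\mathcal P_j$, apply this bound, after rescaling, to the three sequences
$$\pi(x_s)\,x_s,\qquad \pi^0(x_s)\,(a_j^0x_s,\ w_j^{0\top}x_s),\qquad (\pi-\pi^0)(x_s)\,(a_j^0x_s,\ w_j^{0\top}x_s),$$
where $\pi^0$ is the initial pattern. The third sequence has at most $n_j=\#\{s\le t:|w_j^{0\top}x_s|\le r\}$ nonzero terms. Thus, whenever $\|u_{[j]}\|\le r$,
$$\|(X\xi)_{[j]}\|\le\frac{C\beta\ell(\sqrt{n_j}+r\sqrt T)}{\sqrt m},\qquad \Big\|\sum_{s\le t}\xi_s\phi_{[j]}(x_s;u)\Big\|\le C\beta\ell\sqrt{T/m}.$$
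By Lemma 5.1(b), $\sum_jn_j\le CTmr$. Therefore
$$\|X\xi\|\le C\beta\ell\sqrt{Tr}\le C\sqrt{c_1\lambda}\,\beta/\ell,$$
which restores (17) and (18).

**Closing the induction.** Use the weights $\omega_{ki}$ of Appendix B.3. Since $\lambda\|v^i\|^2\le C\beta^2$, inequality (18) gives
$$\tfrac\eta2\|v^i\|_V^2\le(1-\eta\lambda)\|v^i\|^2-\|v^{i+1}\|^2+C\eta\beta^2.$$
Telescoping and the Cauchy–Schwarz inequality yield $\sum_{i\le k}\omega_{k+1,i}\|v^i\|_V\le C\beta/\lambda$.

By (16), $\sum_s|h(x_s)-f(x_s;u^i)|\le\sqrt T(\|v^i\|_V+\beta)$. Unrolling (1), we obtain
$$\|u_{[j]}^{k+1}\|\le C\ell\sqrt{T/m}\sum_{i\le k}\omega_{k+1,i}\big(\|v^i\|_V+\beta\big)\le\frac{C\ell\beta}{\lambda}\sqrt{T/m}.$$
This is at most $r$ for $C_2$ large. The rest of Appendix B.4 applies unchanged. ∎
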